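\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\msgn}{msgn}

\title{\bfseries Why Does Mini-Batch Muon Balance Two Tasks?\\ A Short Proof by an Affine Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon can learn a frequent and a rare association at the same rate, provided its batches are large enough. Chen, Li, Wang and Lu located the exact threshold for two tasks and established stability above it by drift analysis. We give a shorter proof of their full theorem. We show that every step multiplies the exponential of the margin gap by an independent two-valued factor, up to a bounded nonnegative error. The lower half of this inequality leads to unequal growth below the threshold. The upper half, raised to a power and averaged, gives the exponential moment bound above it. The proof takes about a page, including the derivation of the dynamics. The same inequality also determines exactly which exponential moments stay bounded and settles the critical batch size, which the original theorem excludes.
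\end{abstract}

\section{Introduction}

Muon trains a weight matrix by moving it along an orthogonalized gradient \citep{jordan}. Since orthogonalization discards the sizes of the singular values, a direction that is rare in the data can move as fast as a common one. Associative memory is a standard model for this effect, and full-batch analyses of it show balanced learning across task frequencies \citep{wang,li}.

With mini-batches, a rare task may be missing from the gradient altogether. The main theorem of \citet[Theorem~4.1]{chen} says when this destroys balance for two tasks. If the rare task is missing from more than half of the batches, the two margins grow at different linear rates. If it is missing from fewer than half, their gap $D_t$ has a bounded exponential moment. The proof of the second statement computes the limiting drift of $D_t$ in each tail and then builds a Lyapunov inequality region by region. Yet the threshold depends only on whether a batch contains the rare task, which suggests a question:

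\begin{center}
\textbf{Q1:} \textit{Can both sides of the transition be read from one inequality\\ that records only whether the rare task is present?}
\end{center}

\textbf{Exponentiation makes the error bounded.}
Let $L=\sqrt2\,\eta$, where $\eta$ is the learning rate. Put $\xi_t=L$ if batch $t$ misses the rare task, and $\xi_t=-L$ otherwise. The gap moves by $\xi_t$ plus a nonnegative error of order $e^{-D_t}$. On passing from $D_t$ to $e^{D_t}$, this error is multiplied by $e^{D_t}$ and becomes bounded:
\[
e^{\xi_t}e^{D_t}\;\le\;e^{D_{t+1}}\;\le\;e^{\xi_t}e^{D_t}+C.
\]

\textbf{One expectation gives stability.}
The inequality holds whatever the sign or size of $D_t$. For $0<a\le1$ it gives $\E e^{aD_{t+1}}\le \E e^{a\xi_t}\,\E e^{aD_t}+C^a$. The coefficient $\E e^{a\xi_t}$ can be made smaller than one precisely when the rare task is missing with probability below one half.

The note makes two contributions:
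\begin{itemize}
\item \textbf{A short proof of the balancing transition.} We prove both parts of the theorem of \citet{chen}, for every learning rate, starting from the definition of Muon. No drift theorem or result on random recursions is invoked.
\item \textbf{Two refinements from the same inequality.} We find the exact range of bounded exponential moments and the limit law of the gap at the threshold. The main proof uses neither.
\end{itemize}

\section{Related Work}

\paragraph{Muon and task imbalance.}
\citet{wang} and \citet{li} study Muon on associative memories with unequal frequencies. The role of batch size is examined by \citet{kim} for storage capacity and by \citet{paquette} for matrix least squares. The closest work is \citet{chen}, whose Appendix~C contains the only earlier proof of the transition known to us. We take three ideas from it and rederive each: the rank-one reduction, the lower comparison of the gap with a random walk, and the bound $2e^{-D_t}$ on the ratio of the two residuals. Below the threshold we follow their plan, with an explicit error bound in place of a limit. The main simplification is above the threshold.

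\paragraph{Drift analysis.}
The passage from negative drift outside a bounded set to exponential moments is classical \citep{hajek}, and the original proof carries it out directly. Quoting Hajek's theorem would shorten that proof by moving part of the work into the citation. Our argument does not need this passage.

\paragraph{Random affine recursions.}
The recursion $X_{t+1}=A_tX_t+C_t$ has an extensive theory \citep{kesten,vervaat,goldie}, which has been applied to heavy tails in SGD \citep{gurbuz,hodgkinson}. Bounding its moments by subadditivity or by Minkowski's inequality is standard; see the proof of Theorem~1.4 in \citet{air}. Enclosing a nonlinear iteration between simpler recursions is also an established method \citep{alsmeyer}. What we add is the observation that Muon's exponentiated gap admits such an enclosure, with the same explicit multiplier on both sides.

\section{Preliminaries}

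\subsection{Notation and model}

For a matrix with compact SVD $G=U\Sigma V^\top$, write $\msgn(G)=UV^\top$. We use the two-task model of \citet{chen}. The queries $E_1,E_2$ are orthonormal, as are the answers $\widetilde E_1,\widetilde E_2$. A matrix $W$ assigns the logit $\widetilde E_i^\top WE_j$ to answer $i$ on query $j$. With $v=\widetilde E_1-\widetilde E_2$, the margins and cross-entropy losses are
\[
\Delta_1=v^\top WE_1,\qquad \Delta_2=-v^\top WE_2,\qquad \ell_j=\log(1+e^{-\Delta_j}).
\]
The tasks have probabilities $p_1\ge p_2=p_{\min}>0$, with $p_1+p_2=1$. Each step $t\ge0$ draws $B$ fresh independent samples, of which $N_j(t)$ belong to task $j$. Muon without momentum is
\[
W_{t+1}=W_t-\eta\msgn(G_t),\qquad G_t=\frac1B\sum_{j=1}^2N_j(t)\nabla\ell_j(W_t).
\]
Throughout, $\eta>0$ is fixed and $\Delta_1(0)=\Delta_2(0)=0$. We write
\[
L=\sqrt2\,\eta,\qquad D_t=\Delta_1(t)-\Delta_2(t),\qquad r=p_1^B,\qquad
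B_{\rm bal}=\frac{\log2}{-\log(1-p_{\min})}.
\]
Thus $B<B_{\rm bal}$ means $r>1/2$, and $B>B_{\rm bal}$ means $r<1/2$.

\subsection{Warmup: Single Samples Give a Random Walk}
\label{sec:warmup}

Set $\xi_t=L$ if $N_2(t)=0$, and $\xi_t=-L$ otherwise. These variables are i.i.d.\ with $\Prob(\xi_t=L)=r$, and $\xi_t$ is independent of $D_t$. Define
\[
n_t=\#\{s<t:N_2(s)=0\},\qquad Z_t=\sum_{s<t}\xi_s=L(2n_t-t).
\]
When $B=1$, a step adds $L$ to the sampled margin and leaves the other unchanged (Appendix~\ref{app:dynamics}). The margins then equal $L(n_t,t-n_t)$, and $D_t=Z_t$. For larger $B$, only batches containing both tasks cause a departure from these formulas.

\section{Finite-Batch Balancing from an Affine Recursion}

\subsection{Two regimes: the balancing transition}

\begin{theorem}[Balancing transition; \citealp{chen}]
\label{thm:main}
In the two-task model, the following hold.

\textbf{(i) Below the threshold.} For $B<B_{\rm bal}$, almost surely
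\[
\frac{(\Delta_1(t),\Delta_2(t))}{\eta t}\longrightarrow\sqrt2\,(p_1^B,\,1-p_1^B).
\]

\textbf{(ii) Above the threshold.} For $B>B_{\rm bal}$, there is an $a>0$ with $\sup_t\E e^{a|D_t|}<\infty$, and $D_t/t\to0$ almost surely.
\end{theorem}

Our proof gives rates at no extra cost. Almost surely, the margins in (i) stay within a bounded distance of $L(n_t,t-n_t)$, and the gap in (ii) is $O(\log t)$.

\subsection{One step: a bound valid at every gap}

\begin{lemma}[Affine bounds for the exponentiated gap]
\label{lem:affine}
Let $C=4BLe^L$. For every sequence of batches and every $t\ge0$,
\begin{equation}
e^{\xi_t}e^{D_t}\;\le\;e^{D_{t+1}}\;\le\;e^{\xi_t}e^{D_t}+C.
\label{eq:affine}
\end{equation}
\end{lemma}

The lemma is deterministic, so it also holds with the two tasks exchanged. Together with one expectation, it replaces four stages of the argument in \citet[Appendix~C.4]{chen}:
\begin{enumerate}
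\item finding the limits of the conditional drift as $D_t\to\pm\infty$, uniformly in the common offset of the margins;
\item choosing a radius beyond which the drift is restoring and the gap cannot change sign;
\item turning this drift into an exponential contraction by a second-order Taylor estimate;
\item joining the two tails and the central region in a Lyapunov inequality.
\end{enumerate}
Both routes end in a contracting recursion for an exponential moment. Here it comes directly, because the multiplier in \eqref{eq:affine} does not depend on the state.

Appendix~\ref{app:main} proves the lemma and the theorem in full.

\section{Refinements: Sharp Moments and the Critical Batch Size}

Because both sides of \eqref{eq:affine} have the same multiplier, the inequality loses nothing in the exponent and remains useful at $r=1/2$.

\begin{proposition}[Exact range of exponential moments]
\label{prop:sharp}
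Let $B>B_{\rm bal}$ and $a>0$. Then $\sup_t\E e^{a|D_t|}<\infty$ if and only if
\[
a<a_*:=\frac1{\sqrt2\,\eta}\log\frac{1-p_1^B}{p_1^B}.
\]
\end{proposition}

The range shrinks to nothing as $p_1^B$ increases to $1/2$. At that value, the margins still share a growth rate, but the gap spreads diffusively.

\begin{proposition}[The critical batch size]
\label{prop:critical}
Let $B=B_{\rm bal}$, and let $\mathcal N$ be a standard Gaussian variable.

\textbf{(i) Equal rates.} Almost surely, $\Delta_j(t)/(\eta t)\to1/\sqrt2$ for $j=1,2$.

\textbf{(ii) Diffusive gap.} The ratio $D_t/(\eta\sqrt{2t})$ converges in distribution to $\mathcal N$ if $B=1$, and to $|\mathcal N|$ if $B\ge2$.
\end{proposition}

The two limits differ because criticality at $B=1$ forces $p_1=p_2$. For $B\ge2$, task~1 is strictly more frequent and cannot fall far behind, so the gap behaves like a reflected walk. Appendix~\ref{app:refinements} proves both propositions.

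\section{Conclusion}

The two-task balancing threshold is the point at which the random multiplier of $e^{D_t}$ changes from expanding to contracting. One pathwise inequality gives both regimes, the sharp moment range and the critical behavior. Like the original theorem, these results concern two tasks, exact orthogonalization and no momentum. The argument relies on the gradient having rank one, and we make no claim about three or more tasks.

\subsection*{AI use statement}

An AI system produced the proofs and the text of this note. No result depends on numerical computation.

\clearpage
\appendix

\noindent\textbf{Guide to the appendices.}
Appendix~\ref{app:main} is the entire proof of Theorem~\ref{thm:main}. Appendix~\ref{app:refinements} treats the two refinements and can be skipped by a reader interested only in that theorem.

\section{The Balancing Transition: Proof of Theorem~\ref{thm:main}}
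\label{app:main}

\subsection{Margin dynamics}
\label{app:dynamics}

Fix a step and drop its index. Let $x,y$ be the increments of $\Delta_1,\Delta_2$, and put $w_j=N_j/(1+e^{\Delta_j})$. By the chain rule, $-BG=v(w_1E_1-w_2E_2)^\top$. This matrix has rank one, and $\msgn$ divides it by its singular value $\sqrt2\,\|w\|_2>0$. Since $v^\top v=2$,
\begin{equation}
(x,y)=L\,\frac{(w_1,w_2)}{\|w\|_2}.
\label{eq:step}
\end{equation}
In particular $x,y\in[0,L]$ and $x+y\ge L$, and the margins remain nonnegative.

\subsection{One step: proof of Lemma~\ref{lem:affine}}

If $N_2=0$, then $(x,y)=(L,0)$ and $D_{t+1}=D_t+\xi_t$, so \eqref{eq:affine} holds. If $N_2\ge1$, then $\xi_t=-L$. The identity $w_2x=w_1y$ and the bound $\Delta_2\ge0$ give
\begin{equation}
e^{\Delta_1}x\le N_2(1+e^{\Delta_1})\,x=N_1(1+e^{\Delta_2})\,y\le2Be^{\Delta_2}y.
\label{eq:ratio}
\end{equation}
As $y\le L\le x+y$, it follows that
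\begin{equation}
0\le L-y\le x\le2BLe^{-D_t}.
\label{eq:error}
\end{equation}
The exponential function is increasing with slope at most $e^L$ on $[-L,L]$, so
\[
0\le e^{x-y}-e^{-L}\le e^L(x+L-y)\le Ce^{-D_t}.
\]
Multiplying by $e^{D_t}$ gives \eqref{eq:affine}. \qed

\subsection{Small batches: proof of part (i)}

Let $r>1/2$. By the strong law, almost surely $n_t/t\to r$, and so $Z_t/t\to L(2r-1)>0$. The lower bound in \eqref{eq:affine} gives $D_t\ge Z_t$, whence $\sum_te^{-D_t}<\infty$. A batch without task~2 moves the margins by $(L,0)$. By \eqref{eq:error}, any other batch moves them by $(0,L)$, up to $2BLe^{-D_t}$ in each coordinate. These errors are summable, so
\[
(\Delta_1(t),\Delta_2(t))=L(n_t,\,t-n_t)+O(1)\qquad\text{a.s.}
\]
Dividing by $\eta t$ proves (i). \qed

\subsection{Large batches: proof of part (ii)}
\label{app:large}

Let $r<1/2$, and set $\rho(a)=\E e^{a\xi_t}=re^{aL}+(1-r)e^{-aL}$. Since $\rho(0)=1$ and $\rho'(0)=L(2r-1)<0$, we can fix $a\in(0,1]$ with $\rho(a)<1$. Raise the upper bound in \eqref{eq:affine} to the power $a$ and use the subadditivity of $z\mapsto z^a$. As $\xi_t$ is independent of $D_t$, and $D_0=0$,
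\begin{equation}
\E e^{aD_{t+1}}\le\rho(a)\,\E e^{aD_t}+C^a,
\qquad\text{hence}\qquad
\sup_t\E e^{aD_t}\le1+\frac{C^a}{1-\rho(a)}.
\label{eq:moment}
\end{equation}
Exchanging the tasks replaces $D_t$ by $-D_t$ and $r$ by $p_2^B\le r$, which does not increase $\rho(a)$. The same bound therefore holds for $\E e^{-aD_t}$. Adding the two gives $\sup_t\E e^{a|D_t|}<\infty$.

Finally, $\sum_{t\ge1}t^{-2}e^{a|D_t|}$ has finite mean, so its terms are almost surely bounded. Thus $|D_t|=O(\log t)$, and $D_t/t\to0$ almost surely. \qed

\section{Sharp Moments and the Critical Case}
\label{app:refinements}

\subsection{Moment range: proof of Proposition~\ref{prop:sharp}}

The factorization $\rho(a)-1=(1-e^{-aL})\bigl(re^{aL}-(1-r)\bigr)$ shows that $\rho<1$ on $(0,a_*)$ and $\rho(a_*)=1$.

\paragraph{Bounded moments.}
Let $0<a<a_*$. Appendix~\ref{app:large} covers $a\le1$. For $a>1$, write $\|X\|_a=(\E|X|^a)^{1/a}$. Minkowski's inequality and independence turn \eqref{eq:affine} into
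\[
\|e^{D_{t+1}}\|_a\le\rho(a)^{1/a}\,\|e^{D_t}\|_a+C.
\]
Hence $\E e^{aD_t}$ is bounded. Exchanging the tasks bounds $\E e^{-aD_t}$ as before.

\paragraph{Unbounded moments.}
Since $e^{a|D_t|}$ is nondecreasing in $a$, it suffices to treat $a=a_*$. Suppose that $\sup_t\E e^{a|D_t|}<\infty$. Markov's inequality gives an $R$ with $\Prob(|D_t|\le R)\ge1/2$ for all $t$. Independently of $D_t$, batch $t$ contains both tasks with probability $m=1-p_1^B-p_2^B>0$.

The error $\varepsilon_t=D_{t+1}-D_t-\xi_t$ is always nonnegative, by \eqref{eq:affine}. When $|D_t|\le R$ and both tasks are present, \eqref{eq:ratio} with the tasks exchanged gives $y\le2Be^Rx$. Since $x+y\ge L$, on this event
\[
\varepsilon_t=x+L-y\ge x\ge c:=\frac{L}{1+2Be^R}.
\]
Using $\rho(a)=1$, we obtain for every $t$
\[
\E e^{aD_{t+1}}-\E e^{aD_t}
=\E\bigl[e^{a(D_t+\xi_t)}(e^{a\varepsilon_t}-1)\bigr]
\ge\frac m2\,e^{-a(R+L)}(e^{ac}-1).
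\]
The right side is a positive constant, which contradicts boundedness. \qed

\subsection{Critical batches: proof of Proposition~\ref{prop:critical}}

Here $r=1/2$, so $Z_t/L$ is a simple symmetric random walk. For $B=1$, both claims follow from the formulas of Section~\ref{sec:warmup}, the strong law and the central limit theorem. Assume $B\ge2$. Then $p_1=2^{-1/B}>p_2$, so $p_2^B<1/2$.

\paragraph{Comparison with the reflected walk.}
Put $Y_t=\max_{0\le s\le t}(Z_t-Z_s)$. Iterating the upper bound in \eqref{eq:affine} gives
\[
e^{D_t}\le e^{Z_t}+C\sum_{s=1}^te^{Z_t-Z_s}\le(1+Ct)\,e^{Y_t}.
\]
The lower bound gives $D_t\ge D_s+Z_t-Z_s$ for all $s\le t$, and therefore $D_t\ge Y_t+\min_{s\le t}D_s$.

Because $p_2^B<1/2$, the derivation of \eqref{eq:moment} applies with the tasks exchanged. It yields $\sup_t\E e^{-aD_t}<\infty$ for some $a>0$. Then $\sum_{s\ge1}s^{-2}e^{-aD_s}$ is almost surely finite, so $\min_{s\le t}D_s\ge-O(\log t)$. Combining the bounds,
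\begin{equation}
D_t=Y_t+O(\log t)\qquad\text{a.s.}
\label{eq:reflected}
\end{equation}

\paragraph{Growth rates.}
By \eqref{eq:step}, the quantities $\Delta_1(t)-Ln_t$ and $L(t-n_t)-\Delta_2(t)$ are nonnegative. By \eqref{eq:reflected}, their sum is
\[
D_t-Z_t=-\min_{s\le t}Z_s+O(\log t).
\]
The strong law makes this $o(t)$ almost surely and gives $n_t/t\to1/2$. This proves (i).

\paragraph{Limit law.}
Reversing the first $t$ steps, as in \citet{lindley}, shows that $Y_t$ has the law of $\max_{s\le t}Z_s$. The reflection principle then gives
\[
\Prob(Y_t\ge kL)=\Prob(Z_t\ge kL)+\Prob(Z_t>kL),\qquad k=0,1,2,\ldots
\]
By the central limit theorem, $Y_t/(L\sqrt t)$ converges in distribution to $|\mathcal N|$. Together with \eqref{eq:reflected}, this proves (ii). \qed

\end{document}
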